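# One Agent Reconstructs the Whole Network and All Private Costs in Consensus-Based Multi-Agent Reinforcement Learning with Random Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work studies what one curious agent learns from consensus-based multi-agent reinforcement learning, where noise and secret random communication weights are expected to protect the local costs. We prove that random weights have the opposite effect. Consider any connected undirected network whose links fail independently, and an agent that follows the protocol and records only its own iterate, its own noise, and the public state-action pairs. Almost surely, this record determines the number of agents, the graph, all link weights and failure probabilities, and every agent's cost function, up to renaming the agents. No knowledge of the network, genericity, or convergence of the policies is needed. Noise that grows as fast as the standard step-size condition permits hides at most the differences between symmetric agents. Without failures, generic secret weights on a known directed or undirected graph also disclose all costs. In contrast, fixed public weights hide an explicit subspace of mean costs for all time.**

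***Index Terms*—Reinforcement learning, Multi-agent, Consensus, Privacy, Network identification.**

## I. Introduction

Consensus-based multi-agent reinforcement learning (MARL) lets a team optimize an average of local costs while the agents exchange only estimates [1]. Cui, Jia, and Guan [2] extend this approach to a system-level constraint. Their agents track the average constraint cost by consensus and use it to update local dual variables.

The purpose of that design is privacy, which is argued informally in [2, Remark 1]. The agents may add zero-mean noise to their costs, and each agent knows only its own row of the weight matrix, which is random because of link failures or encryption. The mean costs of the others should then be hard to infer. For fixed and known weights, the remark appeals to the criterion of [3], which was proved for one-time averaging.

Existing results do not decide whether this protection is real. The reconstruction attack of [4] needs every realized weight matrix. Here the matrices are unobserved, fresh noise enters at every agent in every round, and even the number of agents may be unknown.

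This article makes three contributions. First, under link failures, a single agent identifies the entire network and every cost function (Theorem 1). This holds for every connected undirected graph and all weights, including highly symmetric networks. Second, secret random weights disclose all costs even when no link ever fails, for generic weight values on directed or undirected graphs (Theorem 2). Third, for fixed public weights, we determine exactly which shifts of the mean costs stay hidden over an infinite horizon (Theorem 3). An arbitrarily small failure probability therefore destroys a protection that reliable links provide. As in [3], disclosure means exact inference from an unlimited record, and no claim about sample size is made.

## II. Literature Review

For private averaging, correlated noise is designed in [3], where an initial value is protected unless the observer sees the whole neighborhood of its owner. Secret random weights protect initial values in [5]. Related randomization is developed for decentralized optimization in [6], [7], with algorithms and privacy notions different from those considered here. Masks that sum to zero across the agents are analyzed in [8].

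For attacks, the closest work is [4]. It recovers data of distant agents by solving linear equations built from the known weight matrices. It also remarks that dynamic networks may be more vulnerable if their matrices are known. For a fixed matrix and Gaussian noise, the privacy loss from changing one agent's data is characterized in [9] and grows with the horizon.

For network identification with fixed weights, a few input-output nodes give spectral information that narrows down the graph [10], and weighted trees are identified with several suitably placed sensors [11]. Without structural information, a network of identical systems is identifiable only if all nodes are excited or all are measured [12]. Detecting changes of a known topology is studied in [13]. To our knowledge, no earlier result recovers an arbitrary unknown consensus network from one node.

Our proofs use three classical ideas: correlating an output with orthogonal polynomials of a noise input [14], recovering a chain one layer at a time [15], and recognizing a vertex by a marker left on it [16]. The main new step is Lemma 5. It shows that one agent can certify that the unseen failures have carried out a prescribed exploration of the graph.

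## III. Problem Formulation

Let $\mathcal N$ be a set of $N\ge2$ agents and $\mathcal Z$ the finite set of pairs of a state and a joint action. Agent $i$ has a private cost $g^i:\mathcal Z\to\mathbb R$, and $g(z)=(g^i(z))_{i\in\mathcal N}$. All agents observe the pair $z_t$ of round $t$. With privacy noise, the cost tracker of [2, Algorithm 2] is

$$\tilde x_t=(1-\alpha_t)x_t+\alpha_t\big(g(z_t)+\sigma_t\xi_t\big),\qquad x_{t+1}=W_t\tilde x_t .\tag{1}$$

One agent $o$ is the *observer*. We treat the more general recursion

$$\tilde x_t=x_t+\alpha_t\big(g(z_t)+\sigma_t\xi_t+\rho_t\mathbf 1+\varepsilon_t\big),\qquad x_{t+1}=W_t\tilde x_t ,\tag{2}$$

where $x_0$ is deterministic, the scalar $\rho_t$ is known to the observer, and $\varepsilon_t\to0$ almost surely (a.s.). Let $\mathcal F_t$ be the history before round $t$. All quantities of round $t$ are $\mathcal F_{t+1}$-measurable.

Recursion (1) is the case $\rho_t=-x_t^o$ and $\varepsilon_t=x_t^o\mathbf 1-x_t$, for which Lemma 3 verifies $\varepsilon_t\to0$. Each coordinate of decentralized gradient descent with additive noise also has the form (2), if the gradients are continuous and the iterates converge to a deterministic point. Then $g^i$ is a component of agent $i$'s negative gradient at that point.

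**Assumption 1.** *Given $\mathcal F_t$, the pair $z_t$ has law $K_t(z_{t-1},\cdot)$, where $K_t$ is $\mathcal F_t$-measurable.*

*(1.1) All $K_t$ have the zero pattern of one irreducible aperiodic matrix, and their positive entries are bounded below by a positive constant.*

*(1.2) $\|K_{t+1}-K_t\|=O(\alpha_t)$ a.s.*

Assumption 1 holds in the setting of [2] for a fixed policy. It also holds during learning whenever the critic stays bounded, because the actor is slower than the tracker. A string of pairs is *feasible* if all its transitions have positive probability. We fix $n_0$ such that any two pairs are joined by a feasible string with $n$ transitions for every $n\ge n_0$.

**Assumption 2.** *The matrices $W_t$ are i.i.d. with finitely many values, each row stochastic with positive diagonal. The graph $\mathcal G$ of links that receive positive weight with positive probability is strongly connected.*

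**Assumption 3.** *The noise and the step sizes satisfy the following conditions.*

*(3.1) Given $\mathcal F_t$, the variables $z_t,\xi_t,W_t$ are independent, and $(\xi_t,W_t)$ is independent of $\mathcal F_t$. Moreover, $\mathbb E\xi_t=0$ and $\sup_t\mathbb E\|\xi_t\|^q<\infty$ for all $q\ge1$.*

*(3.2) The coordinate $\xi_t^o$ is independent of the other coordinates and has a fixed law with infinite support.*

*(3.3) The sequences $\alpha_t\in(0,1]$ and $\sigma_t\ge1$ are deterministic, $\alpha_{t+1}/\alpha_t\to1$, $\sigma_{t+1}/\sigma_t\to1$, $\sum_t\alpha_t=\infty$, and $\sum_t\alpha_t^2\sigma_t^2<\infty$.*

The noises of the other agents may be mutually correlated, with unknown and time-varying laws. Condition (3.3) is the usual stochastic approximation condition, and it allows $\sigma_t\to\infty$.

The observer knows $\alpha_t$, $\sigma_t$, and the law of its own noise. Its *view* is the sequence $(x_t^o,\tilde x_t^o,\xi_t^o,\rho_t,z_t)_{t\ge0}$. A quantity is *disclosed* in a class of systems if there is one map on views that, for every system in the class, returns the true value on a Borel set of views of probability one. Systems with different values of a disclosed quantity thus have mutually singular views.

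## IV. Main Results

In this section, we construct the observer's procedure. Algorithm 1 uses the observer's own noise as a probe and estimates averages over events in the unseen weights. Algorithm 2 selects events that reveal the network and the costs.

### A. Preliminaries

Let $\mathbf e_i$ be the unit vector of agent $i$. A *word* is a sequence $(M_1,\dots,M_L)$ of matrices. It drives the recursion

$$X_k=M_kX_{k-1}+d_k,\qquad 1\le k\le L.\tag{3}$$

Its *echo* is the lower triangular matrix

$$h(l,j)=\mathbf e_o^\top M_l\cdots M_{j+1}\mathbf e_o,\qquad 0\le j\le l\le L,$$

which gives the response at $o$ to inputs at $o$. An echo is *possible* if it belongs to a word of values of $W_t$. There are finitely many possible echoes of each length.

A *test of order $r$* is a finite sum $\Phi(h,y)=\sum_jQ_j(h\zeta_j+y)$, with polynomials $Q_j$ and vectors $\zeta_j\in\mathbb R^{L+1}$, that is homogeneous of degree $r$ in $y$ for every possible echo $h$.

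**Lemma 1.** *For all $c,\zeta,m$, the function $(c^\top h\zeta)^m$ is a test of order $0$, with a representation that does not depend on the network. If $\kappa$ is a possible echo and $F$ is a homogeneous polynomial of degree $r$, then some test equals $1\{h=\kappa\}F(y)$ on all possible echoes.*

*Proof.* Interpolating $(c^\top(h(s\zeta)+y))^{m+r}$ in the scalar $s$ extracts the coefficient of $s^m$. Hence $(c^\top h\zeta)^m(c^\top y)^r$ is a test.

Choose $\zeta$ so that the vectors $h\zeta$ are distinct for distinct possible echoes. For $c$ in a dense open set, the numbers $c^\top h\zeta$ are then distinct, and Lagrange interpolation gives the test $1\{h=\kappa\}(c^\top y)^r$. These powers of linear forms span the homogeneous polynomials of degree $r$. □

The next lemma eliminates the unknown state when the observer is connected to a single path.

**Lemma 2.** *Let $o=v_0,\dots,v_m$ be distinct agents. Suppose that row $v_i$ of $M$ is supported on $\{v_0,\dots,v_{\min(i+1,m)}\}$, and that $M(v_i,v_{i+1})>0$ for $i<m$. Let $\sum_i\chi_i\lambda^i$ be the characteristic polynomial of $M$ restricted to these agents. If $M_\tau=\dots=M_{\tau+m}=M$, every solution of (3) satisfies*

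$$\sum_{i=0}^{m+1}\chi_iX^o_{\tau-1+i}=\sum_{k=0}^m\psi_k^\top d_{\tau+k},\qquad \psi_k^\top=\sum_{i>k}\chi_i\mathbf e_o^\top M^{i-1-k}.\tag{4}$$

*The vector $\psi_k$ is supported on $\{v_0,\dots,v_{m-k}\}$, and $\psi_0(v_m)>0$.*

*Proof.* Substitute $X_{\tau-1+i}=M^iX_{\tau-1}+\sum_{k<i}M^{i-1-k}d_{\tau+k}$. The term in $X_{\tau-1}$ vanishes by the Cayley–Hamilton theorem. For $n\le m$, the row $\mathbf e_o^\top M^n$ is supported on $\{v_0,\dots,v_n\}$ and is positive at $v_n$. Since $\chi_{m+1}=1$, the last claims follow. □

We call the steps $\tau,\dots,\tau+m$ a *stretch* for $v_m$. For each agent $v$, fix a shortest path from $v$ to $o$ and a matrix as in Lemma 2. For each $z$, fix a feasible string $\bar z_0=z,\bar z_1,\dots,\bar z_m$, and define

$$T_{v,z}(g)=\sum_{k=0}^m\psi_k^\top g(\bar z_k).\tag{5}$$

This is a positive multiple of $g^v(z)$ plus terms of agents closer to $o$. Therefore the linear map $g\mapsto(T_{v,z}(g))_{v,z}$ is invertible.

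### B. Estimating a test

Consider rounds $t,\dots,t+L$. For $0\le k\le L$, the observer forms

$$Y_t(k)=\frac{\tilde x^o_{t+k}-x_t^o-\sum_{j=0}^k\alpha_{t+j}\rho_{t+j}}{\alpha_t\sigma_t},\qquad \eta_t(k)=\xi^o_{t+k},\qquad \Lambda_t=\operatorname{diag}\Big(\frac{\alpha_{t+k}\sigma_{t+k}}{\alpha_t\sigma_t}\Big)_k .$$

Given a test, let $D=\max_j\deg Q_j$. By Assumption 3, the polynomials of degree at most $D$ have an orthonormal basis $\{H_n\}$ under the law of $\eta_t$. The kernel $\Xi(\eta,\zeta)=\sum_nH_n(\eta)H_n(\zeta)$ satisfies

$$\mathbb E[\Xi(\eta_t,\zeta)f(\eta_t)]=f(\zeta)\qquad\text{whenever }\deg f\le D.\tag{6}$$

**Algorithm 1** Estimation of a test

1. **Input:** a test of order $r$ and a feasible string $\bar z_0,\dots,\bar z_L$.
2. For each $t$, let $E_t=\{z_{t+k}=\bar z_k\text{ for }0\le k\le L\}$ and $\gamma_t=\sigma_t^{-2r}$.
3. Compute $U_t=\sigma_t^r\sum_j\Xi(\eta_t,\Lambda_t^{-1}\zeta_j)\,Q_j(Y_t)$.
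4. **Return** $\lim_{T\to\infty}\big(\sum_{t\le T}\gamma_t1_{E_t}U_t\big)\big/\big(\sum_{t\le T}\gamma_t1_{E_t}\big)$.

To describe the limit, let $h_t$ be the echo of the word $M_k=W_{t+k-1}$. Define the *free response* $y_t=(X_k^o)_{k=0}^L$ by (3) with

$$X_0=\frac{x_t-x_t^o\mathbf 1}{\alpha_t}+d_0,\qquad d_k=g(\bar z_k)+\frac{\alpha_{t+k}}{\alpha_t}\sigma_{t+k}\xi^{-o}_{t+k},\tag{7}$$

where $\xi^{-o}$ is $\xi$ with coordinate $o$ set to zero. Since $W_t\mathbf 1=\mathbf 1$, on $E_t$ we have

$$Y_t=h_t\Lambda_t\eta_t+(y_t+\Delta_t)/\sigma_t .\tag{8}$$

Here $\Delta_t$ is the response at $o$ to the vanishing inputs $(\alpha_{t+k}/\alpha_t-1)g(\bar z_k)+(\alpha_{t+k}/\alpha_t)\varepsilon_{t+k}$.

### C. Reconstructing the network and the costs

A link is *active* in a matrix if its weight is positive. A *path matrix* is a value of $W_t$ whose active links are exactly those of a simple path starting at $o$. The identity corresponds to the trivial path.

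**Assumption 4.** *All values of $W_t$ are symmetric. Every simple path of $\mathcal G$ starting at $o$, including the trivial one, has a path matrix.*

Assumption 4 holds if undirected links fail independently with probabilities in $(0,1)$, as in [17], and the surviving links receive any positive symmetric weights. Metropolis weights are one example.

Let $\mathcal P$ be the set of path matrices and $p(M)=\Pr(W_t=M)$. Every link lies on a simple path from $o$, so $\mathcal P$ determines $\mathcal G$. Under Assumption 4, stretches are formed with path matrices.

An *exploration* is a word of path matrices with three properties:

- It begins and ends with the identity.
- Consecutive paths are equal, or differ by adding or deleting the last agent.
- An agent that joins the path stays on it for at least two steps.

Concatenation and repetition of a letter preserve these properties. By Assumption 4, every path matrix occurs in some exploration.

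**Algorithm 2** Reconstruction from one agent

1. Record the feasible transitions, which are a.s. those that occur.
2. **Echo Step.** For all $L,m$ and rational $c,\zeta$, run Algorithm 1 on $(c^\top h\zeta)^m$. Obtain the law of the echo from these moments.
3. **Network Step.** Choose any network satisfying Assumptions 2 and 4 with the same possible echoes. Keep its $\mathcal N$ and $\mathcal P$.
4. Fix an exploration $A$ that visits every agent, and let $R=2\cdot N!$. Fix an exploration $C_0$ containing all of $\mathcal P$ and $R$ stretches for each agent, with at least $n_0$ steps between any two stretches.
5. **Cost Step.** For every $n\in\mathbb Z_{\ge0}^{\mathcal P}$ and every list $(v_1,z_1),\dots,(v_r,z_r)$ with $0\le r\le R$, do the following. If $\sigma_t$ is unbounded, use only $r\le1$.
   - Form $C$ from $C_0$ by repeating each $M\in\mathcal P$ another $n_M$ times. Let $\kappa$ be the echo of $ACA$.
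   - Choose distinct stretches for $v_1,\dots,v_r$. Choose a feasible string that agrees on the $i$th stretch with the string defining $T_{v_i,z_i}$.
   - Let $F(y)$ be the product of the left sides of (4) over these stretches. Run Algorithm 1 on $1\{h=\kappa\}F(y)$.
6. Read the results as moments of a measure on pairs $(p,g)$, and **return** one of its atoms. If $\sigma_t$ is unbounded, return an atom of the $p$-marginal and the conditional mean of $g$.

All choices are made by a fixed rule. Only countably many limits are used, so it suffices to prove that each is a.s. correct.

## V. Theoretical Analysis

In this section, we prove that the two algorithms are correct, and then treat networks without failures. The letter $B$ denotes constants that may depend on the system and the test, but not on $t$.

### A. Convergence of Algorithm 1

Let $\operatorname{sp}(x)=\max_ix^i-\min_ix^i$ and $\omega_t=1+\operatorname{sp}(x_t)/(\alpha_t\sigma_t)$. Write $\Gamma_T=\sum_{t\le T}\gamma_t$.

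**Lemma 3.** *Under Assumptions 2 and 3, consider (1), or (2) with $\|\varepsilon_t\|$ bounded by a constant. Then $\sup_t\mathbb E\omega_t^q<\infty$ for all $q\ge1$. If deterministic $\gamma_t\in(0,1]$ satisfy $\gamma_{t+1}/\gamma_t\to1$ and $\Gamma_T\to\infty$, then $\sum_{t\le T}\gamma_t\omega_t^q=O(\Gamma_T)$ a.s. For (1), $\varepsilon_t\to0$ a.s.*

*Proof.* By Assumption 2, some product of $n$ values of $W_t$ is entrywise positive. Let $\varrho_t\le1$ be the contraction coefficient of $W_{t+n-1}\cdots W_t$ in the seminorm $\operatorname{sp}$. It is independent of $\mathcal F_t$, and $\mathbb E\varrho_t^q<1$. In both cases,

$$\omega_{t+n}\le(1+o(1))\varrho_t\omega_t+B\sum_{k<n}(1+\|\xi_{t+k}\|).$$

Hence $\mathbb E[\omega_{t+n}^q|\mathcal F_t]\le\bar\varrho\,\omega_t^q+B$ for some $\bar\varrho<1$ and all large $t$. This proves the moment bound.

Lemma 6 in the Appendix now gives

$$\sum_{t\le T}\gamma_t\omega_{t+n}^q\le\bar\varrho\sum_{t\le T}\gamma_t\omega_t^q+O(\Gamma_T)\quad\text{a.s.}$$

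Since $\gamma_{t+n}/\gamma_t\to1$, the sum on the right can be absorbed into the left side, which proves the second claim. Finally, $\sum_t\mathbb E\operatorname{sp}(x_t)^2\le B\sum_t\alpha_t^2\sigma_t^2<\infty$. □

**Lemma 4.** *Under Assumptions 1–3, let $\Phi$ be a test of order $r$, where $r\le1$ or $\sigma_t$ is bounded. Suppose that $\mathbb E[\Phi(h_t,y_t)|\mathcal F_t]$ equals a constant $\bar\Phi$ for all $t$ and all values of $x_t$. Then Algorithm 1 returns $\bar\Phi$ a.s.*

*Proof.* We first reduce to deterministic bounds. By Egorov's theorem and (1.2), there are $\delta_t\to0$ and $B$ such that, outside an event of arbitrarily small probability, $\|\varepsilon_t\|\le\delta_t$ and $\|K_{t+1}-K_t\|\le B\alpha_t$ for all $t$. From the first violation on, set $\varepsilon_t=0$ and $\rho_t=0$ and freeze the kernel. The modified system satisfies the assumptions and agrees with the original outside that event. We may therefore assume these bounds, and also $\|\Delta_t\|\le\delta_t'$ for a deterministic $\delta_t'\to0$.

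Next, $\Gamma_T\to\infty$. This is clear if $r=0$ or $\sigma_t$ is bounded. For $r=1$, it follows from

$$\Big(\sum_{t\le T}\alpha_t\Big)^2\le\Big(\sum_{t\le T}\alpha_t^2\sigma_t^2\Big)\Big(\sum_{t\le T}\sigma_t^{-2}\Big).$$

Let $\bar U_t$ be $U_t$ with $Y_t$ replaced by $h_t\Lambda_t\eta_t+y_t/\sigma_t$. Given $\mathcal F_t$, the vector $\eta_t$ is independent of $(h_t,y_t)$. By (6) and homogeneity,

$$\mathbb E[\bar U_t|\mathcal F_t]=\sigma_t^r\,\mathbb E[\Phi(h_t,y_t/\sigma_t)|\mathcal F_t]=\bar\Phi .\tag{9}$$

Put $V_t=\omega_t+\sum_{k=0}^L\|\xi_{t+k}\|$, so that $\|y_t\|\le B\sigma_tV_t$. By (8), for some $q$,

$$|\bar U_t|\le B\sigma_t^rV_t^q,\qquad 1_{E_t}|U_t-\bar U_t|\le B\delta_t'\sigma_t^{r-1}V_t^q .\tag{10}$$

The event $E_t$ may depend on the noise and the weights through the policy updates. To control this dependence, put $\bar z_{-1}=z_{t-1}$ and

$$\Pi_t=\prod_{k=0}^LK_{t+k}(\bar z_{k-1},\bar z_k),\qquad \Pi_t^0=\prod_{k=0}^LK_t(\bar z_{k-1},\bar z_k).$$

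If $\Pi_t^0=0$, then $E_t$ has conditional probability zero. Otherwise, let $\Psi$ be any integrable function of $x_t$ and the noises and weights in the window. Conditioning backward from round $t+L$ and using (3.1) gives

$$\mathbb E[1_{E_t}\Psi/\Pi_t|\mathcal F_t]=\mathbb E[\Psi|\mathcal F_t].$$

Apply this to $\bar U_t-\bar\Phi$ and to its absolute value. Since $\Pi_t^0$ is $\mathcal F_t$-measurable and $|\Pi_t-\Pi_t^0|\le B\alpha_t$, relations (9) and (10) yield

$$\big|\mathbb E[1_{E_t}(U_t-\bar\Phi)|\mathcal F_t]\big|\le B\big(\alpha_t\sigma_t^r+\delta_t'\sigma_t^{r-1}\big)\omega_t^q .$$

The coefficient of $\omega_t^q$ tends to zero. The second moment of $1_{E_t}(U_t-\bar\Phi)$ is at most $B/\gamma_t$. Lemmas 3 and 6 therefore give $\sum_{t\le T}\gamma_t1_{E_t}(U_t-\bar\Phi)=o(\Gamma_T)$ a.s.

By (1.1), $\Pr(E_t|\mathcal F_{t-n_0})$ is bounded below by a positive constant. Lemma 6 gives $\liminf_T\Gamma_T^{-1}\sum_{t\le T}\gamma_t1_{E_t}>0$ a.s., and the claim follows. □

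### B. Correctness of Algorithm 2

For a bijection $\varphi$ between agent sets, define $(\varphi M)(\varphi u,\varphi v)=M(u,v)$. Vectors and words are renamed in the same way. The next lemma shows that the echo of an exploration can only be produced by a copy of that exploration, apart from its two ends.

**Lemma 5.** *Let $A$ and $C$ be explorations, with $A$ visiting every agent. Let $A'C'A''$ be a word, split at the same positions as $ACA$, of symmetric stochastic matrices with positive diagonals on any finite set $\mathcal N'\ni o$. Denote the letters of the two words by $M_k$ and $M_k'$.*

*(i) If the echoes are equal, there is an injection $\varphi:\mathcal N\to\mathcal N'$ fixing $o$ such that $M_k'(\varphi u,\varphi v)=M_k(u,v)$ for all $u,v$ and all steps $k$ of $C$.*

*(ii) If $|\mathcal N'|=N$, the echoes are equal if and only if $C'=\varphi C$, $A'\in\mathcal B_\varphi$, and $A''\in\mathcal B_\varphi'$ for some bijection $\varphi$ fixing $o$. Here $\mathcal B_\varphi$ and $\mathcal B'_\varphi$ are sets of words that contain $\varphi A$ and do not depend on $C$.*

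*Proof.* Suppose that the echoes are equal. Define two spaces of pairs of vectors,

$$\begin{aligned}\mathcal R_k&=\operatorname{span}\{(M_k\cdots M_{j+1}\mathbf e_o,\ M_k'\cdots M_{j+1}'\mathbf e_o):0\le j\le k\},\\ \mathcal O_k&=\operatorname{span}\{(M_{k+1}\cdots M_l\mathbf e_o,\ M_{k+1}'\cdots M_l'\mathbf e_o):k\le l\le L\}.\end{aligned}$$

Both contain $(\mathbf e_o,\mathbf e_o)$. The pair $(M_k,M_k')$ maps $\mathcal R_{k-1}$ into $\mathcal R_k$, and $\mathcal O_k$ into $\mathcal O_{k-1}$. Symmetry of the matrices and equality of the echoes give

$$\langle f_1,f_2\rangle=\langle f_1',f_2'\rangle\qquad\text{for }(f_1,f_1')\in\mathcal R_k,\ (f_2,f_2')\in\mathcal O_k.\tag{11}$$

*Step 1: one visit.* A visit of $v\ne o$ is a maximal interval $[a,b]$ of steps during which $v$ is on the path. We have $a<b$, and the part of the path from $o$ to $v$ is constant during the visit. We claim that some $v'\in\mathcal N'$ satisfies

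$$(\mathbf e_v,\mathbf e_{v'})\in\mathcal R_k\cap\mathcal O_{k-1},\qquad a\le k\le b.\tag{12}$$

We use induction on the position of $v$ along the path. Let $u$ precede $v$, and let $w$ precede $u$. If $u=o$, omit all terms in $w$.

Both $u$ and $w$ are on the path at steps $a-1,\dots,b+1$. By induction, there are $u',w'$ such that $(\mathbf e_u,\mathbf e_{u'})$ and $(\mathbf e_w,\mathbf e_{w'})$ lie in $\mathcal R_k\cap\mathcal O_k$ for $a-1\le k\le b$. By (11), $u'\ne w'$.

For $a\le k\le b$, the pair $(M_k\mathbf e_u,M_k'\mathbf e_{u'})$ lies in $\mathcal R_k\cap\mathcal O_{k-1}$. Applying (11) gives $M_k'(u',u')=M_k(u,u)$ and $M_k'(w',u')=M_k(w,u)$. Subtract these two components from the pair, and divide by $M_k(v,u)>0$. We obtain

$$(\mathbf e_v,q_k)\in\mathcal R_k\cap\mathcal O_{k-1}.$$

The vector $q_k$ is a probability vector, because both columns are nonnegative and sum to one. For $a\le k<b$, (11) gives $\langle q_k,q_{k+1}\rangle=1$. Two probability vectors with inner product one are the same unit vector. This proves (12).

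*Step 2: return visits.* Let $[a,b]$ and $[c,d]$ be consecutive visits of $v$, with images $v'$ and $v''$. Between them, $M_k\mathbf e_v=\mathbf e_v$. Hence

$$(\mathbf e_v,\ M_{c-1}'\cdots M_{b+1}'\mathbf e_{v'})\in\mathcal R_{c-1},\qquad(\mathbf e_v,\mathbf e_{v''})\in\mathcal O_{c-1}.$$

By (11), the probability vector $M_{c-1}'\cdots M_{b+1}'\mathbf e_{v'}$ equals $\mathbf e_{v''}$. A nonnegative matrix with positive diagonal cannot shrink the support of a nonnegative vector. Therefore $v''=v'$, and $M_k'\mathbf e_{v'}=\mathbf e_{v'}$ for $b<k<c$.

Thus all visits of $v$ have one image $\varphi v$. Moreover, $(\mathbf e_v,\mathbf e_{\varphi v})\in\mathcal R_k\cap\mathcal O_k$ whenever $v$ is on the path at some step at most $k$ and at some step after $k$. Set $\varphi o=o$.

*Step 3: the middle word.* Let $n=|A|$. Since both copies of $A$ visit every agent,

$$(\mathbf e_v,\mathbf e_{\varphi v})\in\mathcal R_k\cap\mathcal O_k\qquad\text{for all }v\text{ and }n\le k\le n+|C|.\tag{13}$$

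By (11), $\varphi$ is injective. At a step $k$ of $C$, pairing $(M_k\mathbf e_v,M_k'\mathbf e_{\varphi v})$ with $(\mathbf e_u,\mathbf e_{\varphi u})$ proves (i).

*Step 4: the two ends.* Number the letters of words of length $n$ from $1$ to $n$. Among the words with the same echo as $A$, define $\mathcal B_\varphi$ by

$$M_n'\cdots M_{j+1}'\mathbf e_o=\varphi(M_n\cdots M_{j+1}\mathbf e_o),\qquad 0\le j\le n,$$

and define $\mathcal B_\varphi'$ by $M_1'\cdots M_l'\mathbf e_o=\varphi(M_1\cdots M_l\mathbf e_o)$ for $0\le l\le n$.

If $\varphi$ is bijective, (11) and (13) show that all pairs in $\mathcal R_n$ and in $\mathcal O_{n+|C|}$ have the form $(f,\varphi f)$. This proves necessity in (ii).

Conversely, under the stated conditions, the echo entries within either end agree. Any other entry $h(l,j)$ is the inner product of a forward and a backward vector at some time $k\in[j,l]\cap[n,n+|C|]$. Both vectors are renamed by $\varphi$, so these entries agree as well. □

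A *symmetry* is a permutation of $\mathcal N$ that fixes $o$ and preserves $\mathcal P$ and $p$. We can now prove the main theorem.

**Theorem 1.** *Under Assumptions 1–4, the following hold for an observer with no knowledge of the network, up to one common renaming of the other agents.*

*(i) If $\sigma_t$ is bounded, then $\mathcal N$, $\mathcal G$, $\mathcal P$, $p$, and all cost functions $g^i$ are disclosed.*

*(ii) For every $\sigma_t$ allowed by (3.3), $\mathcal N$, $\mathcal G$, $\mathcal P$, $p$, and the sum $\sum_{i\in O}g^i$ over each orbit $O$ of the symmetries are disclosed. In particular, if the identity is the only symmetry, all $g^i$ are disclosed.*

*Proof.* By Lemmas 1 and 4, the Echo Step gives all moments of $c^\top h_t\zeta$. These determine the law of the echo. Indeed, for any two finitely supported laws, some rational $c,\zeta$ make $h\mapsto c^\top h\zeta$ injective on the union of their supports.

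Suppose that two networks satisfying Assumptions 2 and 4 have the same possible echoes. Apply Lemma 5 with $C$ containing all path matrices of the first network. It gives $N\le N'$, and exchanging the networks gives $N=N'$. Then $\varphi$ is bijective and $\varphi\mathcal P\subseteq\mathcal P'$. Exchanging them again gives $|\mathcal P|=|\mathcal P'|$, so $\varphi\mathcal P=\mathcal P'$. Hence the Network Step is correct, and we may identify its output with the true $(\mathcal N,\mathcal P)$.

Let $\mathcal A$ be the group of permutations fixing $o$ and preserving $\mathcal P$. For $\varphi\in\mathcal A$, put $p_\varphi(M)=p(\varphi M)$ and $g_\varphi^v=g^{\varphi v}$. Each pair $(p_\varphi,g_\varphi)$ is a renaming of $(p,g)$.

Consider one run of the Cost Step. By Lemma 5(ii), the event $\{h_t=\kappa\}$ is the union over $\varphi\in\mathcal A$ of the events that the word lies in $\mathcal B_\varphi\times\{\varphi C\}\times\mathcal B_\varphi'$. Other permutations do not occur, because $C$ contains all of $\mathcal P$. The union is disjoint, because $\varphi M$ determines $\varphi$ on the path of $M$ and these paths cover $\mathcal N$. By independence, the event indexed by $\varphi$ has probability

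$$\beta_\varphi\prod_{M\in\mathcal P}p_\varphi(M)^{n_M},\qquad \beta_\varphi=\Pr(\mathcal B_\varphi)\Pr(\varphi C_0)\Pr(\mathcal B'_\varphi)>0 .$$

On this event, by Lemma 2 and (7), the $i$th factor of $F(y_t)$ equals $T_{v_i,z_i}(g_\varphi)$ plus a linear form in the noises of the $i$th stretch. It does not depend on $x_t$. The noises of different stretches are centered, mutually independent, and independent of the weights. By Lemma 4, the run returns

$$\sum_{\varphi\in\mathcal A}\beta_\varphi\prod_{M\in\mathcal P}p_\varphi(M)^{n_M}\prod_{i=1}^rT_{v_i,z_i}(g_\varphi).\tag{14}$$

Since the map (5) is invertible, these values give the moments of the positive measure $\nu=\sum_\varphi\beta_\varphi\delta_{(p_\varphi,g_\varphi)}$.

In case (i), all moments of total degree at most $2\cdot N!$ are obtained, and $\nu$ has at most $N!$ atoms. A point is not an atom if and only if some polynomial $Q$ of degree at most $N!$ is nonzero there and satisfies $\int Q^2d\nu=0$. Hence the atoms are determined, and any one of them proves (i).

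In case (ii), we obtain the moments of arbitrary degree in $p$ and degree at most one in $g$. They determine the $p$-marginal. Choose one of its atoms, and rename the agents so that it is $p$. Interpolating in $p$ gives the conditional mean of $g_\varphi$ given $p_\varphi=p$. This mean is a convex combination of the $g_\varphi$ over symmetries $\varphi$, and all of them have the same orbit sums as $g$. □

For an undirected link $e=\{i,j\}$, let $J_e=(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$. For a directed link from $j$ to $i$, let $J_e=\mathbf e_i(\mathbf e_i-\mathbf e_j)^\top$. The *independent-link model* is

$$W_t=I-\sum_{e\in\mathcal G}w_e(t)J_e,\tag{15}$$

where the weights are independent across links and Assumption 2 holds.

**Proposition 1.** *In the undirected model (15), suppose that $0<\Pr(w_e(t)=0)<1$ for every link. Under Assumptions 1 and 3, the conclusions of Theorem 1 hold, and the law of every link weight is disclosed with the same renaming.*

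*Proof.* Assumption 4 holds by independence. Take a path matrix whose last link is $e$, with weight $a$, and the matrix obtained by switching off $e$. The ratio of their probabilities is $\Pr(w_e=a)/\Pr(w_e=0)$. These ratios determine the law of $w_e$. □

**Remark 1.** *Renaming the other agents in (2) leaves the view unchanged, so this ambiguity cannot be removed in general. In [2], the costs have the form $g^i(s,a^i)$ and the actions are public. A disclosed cost that depends on the action then also identifies its owner. A scheme that masks the costs once, as in [8], is not contradicted, since Theorem 1 then discloses the masked costs.*

### C. Secret weights without failures

We next let all links stay active. In (15), link $e$ draws its weight from positive values $a_{e,1},\dots,a_{e,n_e}$ with $n_e\ge2$, each with positive probability. The observer knows the graph and the vector $a$ of these values, but neither the draws nor their probabilities.

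**Theorem 2.** *Let $\mathcal G$ be strongly connected and directed, or connected and undirected. There is a nonzero polynomial in $a$, depending only on $\mathcal G$, $o$, $(n_e)$, and the feasible transitions, with the following property. Wherever it is nonzero, every $g^i$ is disclosed under Assumptions 1–3, with no renaming.*

*Proof.* A *label word* specifies an index in $\{1,\dots,n_e\}$ for each link and step. Its echo is a polynomial in $a$. We first show that this polynomial determines all labels at steps $N<k\le L-N$.

Write $J_e=u_ev_e^\top$ as above and let $\bar M=I-\sum_e\bar a_eJ_e$. Define

$$f_e(n)=\mathbf e_o^\top\bar M^nu_e,\qquad f_e'(n)=v_e^\top\bar M^n\mathbf e_o .$$

The entry $\bar M^n(i,o)$ is zero when $n$ is less than the distance from $o$ to $i$. At that distance, it is the sum of the weight products over shortest paths, and different endpoints give different polynomials. The same holds for $\bar M^n(o,i)$. We can thus fix $\bar a$ so that every $f_e$ and $f_e'$ has a nonzero term of index less than $N$.

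At the point where $a_{e,m}=\bar a_e$ for all $e,m$,

$$\frac{\partial h(l,j)}{\partial a_{e,m}}=-\sum_{j<k\le l}1\{e\text{ has label }m\text{ at step }k\}\,f_e(l-k)f_e'(k-1-j).$$

Let $n_1$ and $n_2$ be the first indices at which $f_e$ and $f_e'$ are nonzero. For $l=k_0+n_1$ and $j=k_0-1-n_2$, only the term $k=k_0$ remains, and it reveals the label. Consequently, for a fixed $L$ and all $a$ outside the zero set of a nonzero polynomial, the numerical echo determines the labels at all middle steps $N<k\le L-N$.

We now choose the middle labels. For each $(v,z)$, include a stretch with label $2$ on a shortest path from $v$ to $o$ and label $1$ on all other links. Separate the stretches by $n_0$ steps with all labels equal to $1$. Choose a feasible string that agrees on each stretch with the string in (5). Without noise, the outputs $X_N^o,\dots,X_{L-N}^o$ are a linear function of $(X_N,g)$, with coefficients polynomial in $a$.

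This linear map is injective at $a_{e,1}=0$, $a_{e,2}=1/(2N)$. Indeed, suppose that the outputs vanish. Lemma 2 gives $T_{v,z}(g)=0$ for all $v,z$, so $g=0$. In a stretch, the rows $\mathbf e_o^\top M^i$ with $0\le i\le m$ span the coordinates of the path. The state therefore vanishes on that path and is unchanged by the stretch. It is also unchanged between stretches. As the paths cover $\mathcal N$, we get $X_N=0$.

Some maximal minor is therefore a nonzero polynomial. Take $a$ outside the zero sets of both polynomials, and let $\kappa$ be the echo of a word with these middle labels. A left inverse gives, for each $(v,z)$, a linear form $F$ such that $F(y_t)$ equals $g^v(z)$ plus centered noise on $\{h_t=\kappa\}$. By Lemma 4, the tests $1\{h=\kappa\}F(y)$ and $1\{h=\kappa\}$ return $\Pr(h_t=\kappa)g^v(z)$ and $\Pr(h_t=\kappa)>0$. Their ratio is $g^v(z)$. □

The exceptional values form a closed set of measure zero. Hence arbitrarily small secret fluctuations around any fixed positive weights can disclose all costs.

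### D. Discussion of fixed weights

We finally show that the randomness of the weights is what exposes the mean costs. Consider (1) with a fixed policy and a fixed symmetric matrix $W$ satisfying Assumption 2. Let $\sigma_t=\sigma$, let $\xi_t$ be i.i.d. standard Gaussian vectors, and let $\alpha_t=(t+1)^{-\theta}$ with $1/2<\theta\le1$.

Write $\mathcal N_i=\{j:W(i,j)>0\}$. We strengthen the observer: it knows $W$ and also sees $\tilde x_t^j$ for all $j\in\mathcal N_o$. Define $\iota_0=1$ and $\iota_t=1-(1-\alpha_t)\alpha_{t-1}/\alpha_t$ for $t\ge1$. Since $\iota_t=O(\alpha_t)$, this sequence is square summable.

**Theorem 3.** *Compare the costs $g$ and $g+b$, where $b\in\mathbb R^N$ is constant.*

*(i) Suppose that $b=(I-W)u$ for some $u$ vanishing on $\mathcal N_o$. Then the two infinite views have equivalent laws. Distinguishing them is at least as hard as distinguishing, from one sample, two unit-variance Gaussians whose means differ by*

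$$\mu=\frac{\|Wu\|}{\sigma}\Big(\sum_t\iota_t^2\Big)^{1/2}.$$

*(ii) For every other $b$, the two laws are mutually singular.*

*Proof.* For (i), run (1) with costs $g+b$ and noise $\xi_t+\iota_tWu/\sigma$. Induction shows that the messages become $\tilde x_t+\alpha_tu$. Since $u$ vanishes on $\mathcal N_o$ and $(Wu)^o=0$, the view equals that of $(g,\xi)$. The two laws are therefore images, under one map, of the independent sequence $(z_t)$ and two Gaussian sequences whose means differ by a vector of norm $\mu$. The coordinate along that vector is a sufficient statistic, which proves (i).

For (ii), subtract from the messages the noise-free response to $g(z_t)$. The residual obeys

$$S_t=(1-\alpha_t)WS_{t-1}+\alpha_t(b+\sigma\xi_t),$$

with $b=0$ under the first hypothesis. The average of its coordinates tends in $L^2$ to $\bar b=\mathbf 1^\top b/N$.

Every other eigenvalue $\lambda$ of $W$ lies in $(-1,1)$. The corresponding component of $S_t/\alpha_t$ is an autoregression with coefficient $\lambda(1-\iota_t)\to\lambda$. Its variance is bounded and its covariances decay geometrically. Its time average thus tends in $L^2$ to $b_\lambda/(1-\lambda)$, where $b_\lambda$ is that component of $b$.

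It follows that $S_t^o\to\bar b$ in probability. If $\bar b=0$, write $b=(I-W)u$ with $u^o=0$. For $j\in\mathcal N_o$, the time average of the observed quantity $(S_t^j-S_t^o)/\alpha_t$ tends to $u^j$ in probability. Outside case (i), one of these limits differs between the hypotheses. Passing to a subsequence that converges a.s. under both proves singularity. □

Part (i) is a Gaussian privacy guarantee in the sense of [18] for the entire infinite record. The hidden shifts form a space of dimension $N-|\mathcal N_o|$. One of them changes $g^j$ exactly when $\mathcal N_j\not\subseteq\mathcal N_o$, as is seen by taking $u=\mathbf e_k$ with $k\in\mathcal N_j\setminus\mathcal N_o$. The criterion of [3] therefore carries over to constant cost shifts in the tracker with fixed weights.

## VI. Numerical Examples

Both cases are computed in closed form, for the tracker (1) with a fixed policy.

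### A. Case 1

Take three agents on a line, with the observer at one end, link weights $1/4$, and $\alpha_t=1/(t+1)$. Then $\iota_t=0$ for $t\ge1$. The vector $u=(0,0,4)^\top$ gives $b=(0,-1,1)^\top$, which transfers one unit of cost between the other two agents, and $\mu=\sqrt{10}/\sigma$.

With $\sigma=100$ and equal priors, no test on the infinite record decides whether this transfer was made with probability above $0.51$. If each link instead fails independently with any probability in $(0,1)$, Theorem 1 discloses both cost functions exactly.

### B. Case 2

Let the observer be adjacent to all other agents, and give every link the same weight $w<1/(N-1)$. With reliable links,

$$\mathbf e_o^\top W=(1-Nw)\mathbf e_o^\top+w\mathbf 1^\top,\qquad\mathbf 1^\top W=\mathbf 1^\top .$$

The observer's own iterates are then identical for all $2^{(N-1)(N-2)/2}$ graphs on the other agents. They depend on the other costs only through their sum. With independent failures and bounded $\sigma_t$, its iterates determine that graph up to isomorphism, together with the cost at each vertex.

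## VII. Conclusion

This article shows that zero-mean noise and random weights do not protect local costs from exact long-run inference in consensus-based learning. Under link failures, one agent recovers any connected undirected network and its costs, whereas fixed weights hide a subspace of mean costs forever. The reconstruction uses rare communication patterns, and the record length needed for a given accuracy is not addressed. Recovering an unknown graph under directed failures or pairwise gossip also remains open.

## Appendix

**Lemma 6.** *Let $\gamma_t\in(0,1]$ be deterministic with $\Gamma_T\to\infty$, and let $(\mathcal F_t)$ be any filtration. Suppose that $D_t$ is $\mathcal F_{t+n}$-measurable for a fixed $n\ge1$, and that $\mathbb ED_t^2\le B/\gamma_t$. Then*

$$\sum_{t\le T}\gamma_t\big(D_t-\mathbb E[D_t|\mathcal F_t]\big)=o(\Gamma_T)\quad\text{a.s.}$$

*Proof.* On each residue class modulo $n$, the terms $\gamma_t(D_t-\mathbb E[D_t|\mathcal F_t])/\Gamma_t$ are martingale differences. Their variances sum to at most $B\sum_t\gamma_t/\Gamma_t^2$. This is finite, because $\gamma_t/\Gamma_t^2\le1/\Gamma_{t-1}-1/\Gamma_t$ for $t\ge1$. The series therefore converges a.s., and Kronecker's lemma gives the claim. □
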